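# Lipschitz branches of approximate solution mappings for parametric generalized weak vector equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how stably approximate solutions of a parametric generalized weak vector equilibrium problem can be chosen without monotonicity or concavity. The feasible set is compact and convex, the data are Lipschitz and satisfy Ky Fan's diagonal condition, and the parameter ranges over a polyhedron of dimension at most $m$. We look for $k$ Lipschitz mappings such that, for every parameter, one of them gives a solution with tolerance $t$. For $k=m+1$, a Lipschitz constant of order $1/t$ suffices in every normed space. For a feasible set of dimension $n$ and $2\le k\le m$, we prove that the worst case over all data and polyhedra requires a constant $t^{-\alpha}$ with $\alpha\ge n/(k-1)-3$. Conversely, the optimal exponent is at most $n/(k-1)+1$ if $(m+3)/2\le k\le m$, and at most $4n/(k-1)+1$ if $2\lceil\log_2m\rceil+1\le k\le m$. A smaller lower bound, still linear in $n$, holds when the parameter set is a fixed cube.

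*Keywords:* Parametric generalized weak vector equilibrium problems, approximate solution mappings, Lipschitz selections, lower semicontinuity, quantitative topology.

*2020 MSC:* 49K40, 90C31, 54C65, 55M20.

## 1. Introduction

Vector equilibrium problems contain vector optimization problems, variational inequalities and games as special cases. Their data are seldom known exactly, so it matters whether a solution can be followed when the data change.

Many stability results concern approximate solutions. Anh and Khanh [2] and Kimura and Yao [11] obtained semicontinuity theorems for approximate solution mappings. Li and Li [13] proved continuity results by scalarization, and Li et al. [14] proved Lipschitz continuity for scalar problems. Anh et al. [3] gave Hölder estimates for vector problems. Wang et al. [20] treated set-valued data and obtained lower semicontinuity without monotonicity, assuming cone-concavity in the first variable. Concavity makes the scalarized solution sets convex, which is the setting of Michael's selection theorem [15].

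Existence of solutions needs neither monotonicity nor concavity, since Ky Fan's diagonal condition is enough [7]. In this generality solutions appear, disappear and are permuted as the parameter moves, and a continuous approximate selection need not exist. One then has to follow several branches. The number of continuous branches of a problem was studied by Schwarz [16] for fibrations, and by Smale [18] and Vassiliev [19] for polynomial equations. That number does not measure how sensitive the branches are to the data. We know of no earlier estimate of the Lipschitz constant that a given number of branches requires.

The aim of this paper is to find this relation for the problem considered in [20]. Suppose that the data are Lipschitz and satisfy the diagonal condition, and that the feasible set $E$ is compact, convex and of dimension $n$. Let $\alpha=\alpha(E,m,k)$ be the best exponent such that $k$ branches with Lipschitz constant $O(t^{-\alpha})$ suffice over all parameter polyhedra of dimension at most $m$ (Definition 2.2). We prove that

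$$
\begin{aligned}
&\alpha\le 1 &&\text{if } k\ge m+1,\\
\frac n{k-1}-3\le{}&\alpha\le\frac n{k-1}+1 &&\text{if } \tfrac{m+3}2\le k\le m,\\
\frac n{k-1}-3\le{}&\alpha\le\frac {4n}{k-1}+1 &&\text{if } 2\lceil\log_2m\rceil+1\le k\le m .
\end{aligned}
$$

The lower bound holds whenever $2\le k\le m$. The first line is elementary, and the other two are the main results. They show that $m+1$ is exactly the number of branches needed for stability independent of the dimension. In the ranges of the last two lines, for large $n$, the worst Lipschitz constant $L$ is such that $(k-1)\log L$ is comparable to the metric entropy $n\log(1/t)$ of $E$.

The lower bound combines the Lovász local lemma with the Hopf trace formula. The upper bounds use three ideas from other settings: Dold's fixed point transfer [5], random spreading as in Gromov and Guth [8], and the method of Chambers et al. [4] for turning bounded cochains into Lipschitz maps.

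Section 2 contains the definitions and tools. In Section 3, we prove the lower estimates, including one for a fixed cube of parameters. In Section 4, we prove the upper estimates.

## 2. Preliminaries and notations

Let $X$ be a real normed space and $Y$ a real Hausdorff topological vector space. Let $C\subset Y$ be a pointed closed convex cone, and fix $c_0\in\operatorname{int}C$. Let $E\subset X$ be compact and convex, with more than one point. When $E$ has finite dimension $n$, we identify its affine hull with $\mathbb R^n$ so that $0\in \operatorname{int}E$. We then write $|\cdot|$ for the Euclidean norm, $B$ for the Euclidean unit ball and $P_E$ for the Euclidean projection onto $E$. The point of $[a,b]$ nearest to $s$ is denoted by $[s]_a^b$.

The parameter set is $\Lambda=|K|$, where $K$ is a finite simplicial complex of dimension at most $m$. The distance $|\mu-\mu'|$ is the $\ell_1$ distance of barycentric coordinates. A mapping on $\Lambda$ is called $L$-Lipschitz if it is $L$-Lipschitz on every simplex. We write $a\lesssim b$ if $a/b$ is bounded in terms of $E,m,k$ and, when it occurs, $\varepsilon$.

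Given an ordering of the vertices, $K_R$ denotes the $R$-fold edgewise subdivision [6]. It cuts each $j$-simplex into $R^j$ simplices of diameter at most $(j+1)/R$. On each of them, the metric of $K_R$ is comparable to $R$ times that of $K$, with constants depending only on $m$.

Let $F:E\times E\times\Lambda\to2^Y\setminus\{\emptyset\}$. The approximate solution mapping of the parametric generalized weak vector equilibrium problem is

$$S(\mu,t)=\{x\in E:[F(x,y,\mu)+tc_0]\cap(-\operatorname{int}C)=\emptyset,\ \forall y\in E\}.$$

We use the following assumptions.

**(A1)** For all $x,x',y\in E$ and all $\mu,\mu'$ in a common simplex,
$$F(x,y,\mu)\subset F(x',y,\mu')-(\|x-x'\|+|\mu-\mu'|)c_0+C.$$

**(A2)** For all $x\in E$ and $\mu\in\Lambda$,
$$x\notin\operatorname{conv}\{y\in E:F(x,y,\mu)\cap(-\operatorname{int}C)\ne\emptyset\}.$$

Assumption (A1) is a Lipschitz condition with constant normalized to one. Assumption (A2) is the diagonal condition. It holds, for instance, if $F(x,\cdot,\mu)$ is $C$-convex and $F(x,x,\mu)$ misses $-\operatorname{int}C$.

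**Definition 2.1.** A *$k$-system with tolerance $t$ and constant $L$* is a family of $L$-Lipschitz mappings $s_1,\dots,s_k:\Lambda\to E$, called branches, such that for every $\mu\in\Lambda$ some $s_i(\mu)$ belongs to $S(\mu,t)$.

**Definition 2.2.** The exponent $\alpha(E,m,k)\in[0,\infty]$ is the infimum of the numbers $a\ge0$ with the following property. For every $K$ of dimension at most $m$, all data satisfying (A1) and (A2), and every $t\in(0,1)$, there is a $k$-system with tolerance $t$ and constant $L\lesssim t^{-a}$.

**Lemma 2.3.** *Suppose that (A1) and (A2) hold.*

(i) *Let $\mu,\mu'$ lie in a common simplex and let $r\ge\|x-x'\|+|\mu-\mu'|$. If $F(x',y,\mu')+tc_0$ misses $-\operatorname{int}C$, then so does $F(x,y,\mu)+(t+r)c_0$. In particular, $x'\in S(\mu',t)$ implies $x\in S(\mu,t+r)$.*

(ii) *$S(\mu,t)\neq\emptyset$ for all $\mu\in\Lambda$ and $t>0$.*

*Proof.* Part (i) follows from (A1) and $C+\operatorname{int}C\subset\operatorname{int}C$.

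Suppose that $S(\mu,t)=\emptyset$. By (i) and compactness, there are a finite open cover $\{U_i\}$ of $E$ and points $y_i\in E$ such that $F(x,y_i,\mu)$ meets $-\operatorname{int}C$ for $x\in U_i$. Let $\{\varphi_i\}$ be a subordinate partition of unity. The mapping $x\mapsto\sum\varphi_i(x)y_i$ has a fixed point in $\operatorname{conv}\{y_i\}$, which contradicts (A2). □

*Remark 2.4.* Given a $k$-system, retain at $\mu$ those $s_i(\mu)$ that lie in $S(\mu,t')$ for some $t'<2t$. By Lemma 2.3, this defines a lower semicontinuous submapping of $S(\cdot,2t)$ whose values have between $1$ and $k$ points. At every parameter, one of its branches persists along all paths of length less than $t/(1+L)$. Thus Definition 2.1 is a quantitative form of lower semicontinuity.

The next lemma is a standard form of the Lovász local lemma.

**Lemma 2.5** ([1, Chapter 5])**.** *Consider finitely many events, each determined by at most $k$ members of a family of independent random variables. Suppose that, for each variable, the events involving it have total probability at most $1/(4k)$. Then, with positive probability, none of the events occurs.*

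For a nonempty finite complex $W$, let $\Sigma W$ be the join $\partial B*W$. Its points are written $[y,w]$ with $y\in B$ and $w\in W$, where $w$ is forgotten if $y\in\partial B$. Let $\mathcal QW$ be the space of maps $B\to\Sigma W$ that equal the inclusion on $\partial B$. Define $\eta:W\to\mathcal QW$ by $\eta(w)(y)=[y,w]$. Collapsing one disc $B\times\{w_0\}$ identifies $\eta$, up to homotopy equivalence, with the suspension map $W\to\Omega^n(S^n\wedge W)$. The theorems of Freudenthal and Serre therefore give the following.

**Lemma 2.6** ([9, Section 4.2], [17])**.** *Let $d\ge2$, and let $W$ be a $(d-1)$-connected finite complex of dimension at most $d$, so that $W$ is homotopy equivalent to a wedge of $d$-spheres. Then $\eta$ is $(2d-1)$-connected, $\pi_d(W)=H_d(W;\mathbb Z)$, and $\pi_j(W)$ is finite for $d<j\le2d-2$.*

We also use the Whitney forms $\omega_I$ of the oriented simplices $I$ of a finite complex $W$ [21]. For a Lipschitz map $f$ from an oriented $j$-dimensional polytope $P$ to $W$, put
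$$\langle f\rangle=\sum_{\dim I=j}\Big(\int_Pf^*\omega_I\Big)I .$$
This real simplicial chain commutes with boundaries and with simplicial maps. On cycles it gives the usual homology class.

Fix a smooth $n$-form $\Theta\ge0$ of integral one supported in $\frac12B$. For a Lipschitz map $\theta:B\times P\to\Sigma W$ sending $\partial B\times P$ into $\partial B$, define $\langle\theta\rangle$ in the same way, with coefficients $\int_{B\times P}\theta^*(\Theta\wedge\omega_I)$. By Stokes' theorem, this again commutes with boundaries in $P$. It also commutes with simplicial maps, and $\langle\eta f\rangle=\langle f\rangle$.

## 3. Lower estimates

All examples in this section are scalar variational inequalities, with $Y=\mathbb R$, $C=\mathbb R_+$ and $c_0=1$. We assume that $\dim E=n$.

**Lemma 3.1.** *There is $a=a(E)>0$ with the following property. Let $M\ge1$, and let $T:\Lambda\times\mathbb R^n\to\mathbb R^n$ have Lipschitz constant $\lesssim M$ and satisfy*
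$$|T(\mu,x)|\le\sqrt n,\qquad T(\mu,x)\cdot x\ge|x|-10n.\tag{3.1}$$
*Then there are data satisfying (A1) and (A2), and a tolerance $t\gtrsim1/M$, such that $x\in S(\mu,t)$ implies $|T(\mu,x/a)|\le1/8$.*

*Proof.* Choose $a$ with $12naB\subset E$, and put
$$F(x,y,\mu)=\{\lambda\, T(\mu,x/a)\cdot(y-x)\}.$$
Then (A2) holds, and (A1) holds for some $\lambda\gtrsim1/M$. Let $t=\lambda a/8$ and $x\in S(\mu,t)$. Taking $y=0$ gives $|x/a|\le10n+1/8$. Hence $x+aB\subset E$. Letting $y$ range over this ball gives $|T(\mu,x/a)|\le1/8$. □

We next construct a planar field whose approximate zeros are permuted in two long cycles.

**Lemma 3.2.** *For each integer $M\ge2$ there is a mapping $\tau:\mathbb R\times\mathbb C\to\mathbb C$ with the following properties.*

(i) *$\tau(\phi,z)$ is $2\pi$-periodic and $1$-Lipschitz in $\phi$, and $O(M)$-Lipschitz in $z$. Moreover, $|\tau|\le1$, and $\tau=z/|z|$ for $|z|\ge1$.*

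(ii) *On the set $\{|\tau|<1/2\}$ there is a locally constant label with values in $\mathbb Z_{M^2}\sqcup\mathbb Z_{M^2-1}$. Replacing $\phi$ by $\phi+2\pi$ lowers the label by one.*

*Proof.* For $z=re^{i\vartheta}$, put $\delta(z)=32(r-\frac12-\frac18\cos M\vartheta)$. The set $\{|\delta|\le1\}$ is an annulus around the origin. On it define
$$g(z)=\begin{cases}\exp\big(2\pi iM\,[16r-\tfrac{15}2]_0^1\big),&\sin M\vartheta<0,\\ 1,&\sin M\vartheta\ge0.\end{cases}$$
At points of the annulus where $|\cos M\vartheta|>1/2$, we have $|r-\frac12|>\frac1{32}$ and so $g=1$. Thus $g$ is continuous and locally $O(M)$-Lipschitz. On the curve $\delta=0$, it winds $M$ times along each of the $M$ arcs where $\sin M\vartheta<0$. Hence $g$ has degree $M^2$, and $g\bar z/|z|$ has degree $M^2-1$. Put
$$\tau(\phi,z)=[-\delta]_0^1+(1-|\delta|)_+\,e^{-i\phi}g(z)+[\delta]_0^1\,\frac z{|z|}.$$
This equals $1$ near the origin, and (i) holds.

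A convex combination of two unit vectors with nonnegative inner product has norm greater than $1/2$. So $|\tau|<1/2$ implies one of two cases:

- $-1<\delta<0$ and $\operatorname{Re}(e^{-i\phi}g)<0$;
- $0<\delta<1$ and $\operatorname{Re}(e^{-i\phi}g\bar z)<0$.

On the annulus, $g$ has a continuous argument with values in $\mathbb R/2\pi M^2\mathbb Z$. In the first case, $\arg g-\phi$ is within $\pi/2$ of $(2j+1)\pi$ for a unique $j\in\mathbb Z_{M^2}$, which we take as the label. In the second case we use $g\bar z/|z|$ and obtain $j\in\mathbb Z_{M^2-1}$. This proves (ii). □

Let $Q=\{0,\dots,p-1\}^b$. Let $\widetilde K$ be the complex with vertex set $\mathbb Z^b$ whose simplices are the sets of at most $k+1$ points contained in a translate of $Q$. We order the vertices lexicographically, so that translations preserve the subdivisions $\widetilde K_R$. The following lemma is the key to the lower estimate.

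**Lemma 3.3.** *Let $\mathbb Z^b$ act on a finite set $\mathcal L$ so that $g\mapsto g\ell$ is injective on $Q$ for each $\ell\in\mathcal L$. Suppose that the vertices of $\widetilde K_R$ are labelled equivariantly by $\mathcal L$, and that no simplex carries more than $k$ labels. Then*
$$R^{k-1}>\frac1{4k^3}\Big(\frac pk\Big)^b.\tag{3.2}$$

*Proof.* Let $\Delta$ be the full simplex on $\mathcal L$. The labelling is a simplicial map from $\widetilde K_R$ to the skeleton $\Delta^{(k-1)}$. Choose independent uniform points $g_\ell\in Q$ for $\ell\in\mathcal L$. They define a simplicial map $\Delta^{(k)}\to\widetilde K$. Consider the composite chain map
$$C_*(\Delta^{(k-1)})\to C_*(\Delta^{(k)})\to C_*(\widetilde K)\to C_*(\widetilde K_R)\to C_*(\Delta^{(k-1)}),$$
whose third arrow is subdivision. The first arrow is zero on reduced homology, so the Lefschetz number is one. By the Hopf trace formula, some diagonal entry of the composite is nonzero.

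For a $j$-simplex $I$ of $\Delta^{(k-1)}$, let $\mathcal E_I$ be the following event: the points $g_\ell$, $\ell\in I$, are distinct, and the simplex they span contains a $j$-simplex of $\widetilde K_R$ with label set $I$. The diagonal entry at $I$ vanishes unless $\mathcal E_I$ occurs. Hence some $\mathcal E_I$ occurs for every choice of the points.

Fix $\ell$ and $j\le k-1$. The law of $(g_{\ell'})_{\ell'\in I}$ is uniform on $Q^{j+1}$, whatever $I$ is. Thus $\sum_{I\ni\ell,\,\dim I=j}\mathbb P(\mathcal E_I)$ is at most the expected number of small $j$-simplices having a vertex labelled $\ell$ in the simplex spanned by a uniform element of $Q^{j+1}$.

Translate such a tuple so that its minimum in each coordinate is zero. There are at most $((j+1)p^j)^b$ normalized tuples, and every tuple is a translate of one of them by a vector in $Q$. A normalized tuple gives at most $R^j$ small $j$-simplices, each with $j+1$ vertices. By equivariance, each of these vertices receives the label $\ell$ for at most one translation in $Q$. Therefore
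$$\sum_{I\ni\ell}\mathbb P(\mathcal E_I)\le\sum_{j=0}^{k-1}\frac{((j+1)p^j)^b\,(j+1)R^j}{p^{b(j+1)}}\le k^2R^{k-1}\Big(\frac kp\Big)^b .$$
If (3.2) fails, this is at most $1/(4k)$. Lemma 2.5 then gives a choice for which no $\mathcal E_I$ occurs, a contradiction. □

**Theorem 3.4.** *Let $\dim E=n$ and $2\le k\le m$. Then*
$$\alpha(E,m,k)\ge\frac{2\lfloor n/2\rfloor}{k-1}-2\ge\frac n{k-1}-3 .$$

*Proof.* We may assume that $b=\lfloor n/2\rfloor\ge1$. Take $M\ge2$, $p=M^2-1$ and $R_0=(k+2)^2M$.

A point of $|\widetilde K|$ has a barycentric coordinate at least $1/(k+1)$. Its distance from any nonzero translate of itself is therefore at least $2/(k+1)$. Hence distinct vertices of $\widetilde K_{R_0}$ in one orbit are at least three edges apart. It follows that $K=\widetilde K_{R_0}/\mathbb Z^b$ is a finite simplicial complex, of dimension at most $k\le m$.

Let $\phi:|\widetilde K|\to\mathbb R^b$ be affine on simplices, with $\phi(g)=2\pi g$ at the vertices. Write the first $2b$ coordinates of $x$ as $z_1,\dots,z_b\in\mathbb C$, and put
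$$T(\mu,x)=\big(\tau(\phi_1(\mu),z_1),\dots,\tau(\phi_b(\mu),z_b)\big).$$
If $n$ is odd, append the component $[x_n]_{-1}^1$. The field descends to $|K|$ and satisfies (3.1). Its Lipschitz constant there is $\lesssim M+p/R_0\lesssim M$. Take the data and the tolerance $t\gtrsim1/M$ of Lemma 3.1.

Over $|\widetilde K|$, Lemma 3.2 gives a locally constant equivariant label on $\{|T|<1/2\}$ with values in
$$\mathcal L=(\mathbb Z_{M^2}\sqcup\mathbb Z_{M^2-1})^b.$$
The action on $\mathcal L$ satisfies the hypothesis of Lemma 3.3.

Let $s_1,\dots,s_k$ be a system with tolerance $t$ and constant $L$, lifted to $|\widetilde K|$. The functions $T(\mu,s_i(\mu)/a)$ have Lipschitz constant $\lesssim M^2(1+L)$ in the metric of $\widetilde K$. Choose $R\lesssim M^2(1+L)$ so that they vary by less than $1/4$ on each simplex of $\widetilde K_R$.

At each vertex $v$, choose an index $i(v)$ with $s_{i(v)}(v)\in S(v,t)$, using the same index throughout an orbit. Give $v$ the label of $(v,s_{i(v)}(v)/a)$. On every small simplex containing $v$ we have $|T(\mu,s_{i(v)}(\mu)/a)|<1/2$. So two vertices of a simplex with the same index have the same label, and no simplex carries more than $k$ labels. By (3.2),
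$$1+L\gtrsim M^{2b/(k-1)-2}.$$
Letting $M\to\infty$ completes the proof. □

**Corollary 3.5.** *Let $2\le k\le m$. There is a polynomial $q$, depending only on $k$, with the following property. For every $n\geq2$, there is a problem on the Euclidean unit ball of $\mathbb R^n$, satisfying (A1) and (A2) over a polyhedron of dimension at most $m$, for which every $k$-system with tolerance $1/q(n)$ has*
$$1+L\ge 2^{n/(2k-2)}/q(n).$$

*Proof.* In the preceding proof, fix $M$ with $M^2-1\ge2k$ and take $a=1/(12n)$. The Lipschitz constants of $T$, the number $1/t$ and the ratio $R/(1+L)$ are then bounded by polynomials in $n$. By (3.2), $R^{k-1}>2^b/(4k^3)$. □

*Remark 3.6.* Both results remain true for set-valued mappings $G$ that have at most $k$ values, are $L$-Lipschitz in the Hausdorff metric, and satisfy $G(\mu)\cap S(\mu,t)\ne\emptyset$. Indeed, fix a vertex $v_0$ of a small simplex. The solution chosen at any other vertex is close to a point of $G(v_0)$, and hence has the label of that point.

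*Remark 3.7.* Hirsch et al. [10] proved exponential lower bounds on the number of evaluations needed to find one approximate fixed point. Corollary 3.5 concerns a different cost, since the data are completely known and the branches are subject to no computational restriction.

The polyhedra in Theorem 3.4 depend on $t$. We now show that an exponent linear in $n$ already occurs on a cube with a fixed triangulation. The example iterates a zigzag, in the spirit of Klee and Minty [12].

**Theorem 3.8.** *Let $2\le k\le m\le n=\dim E$ and $\Lambda=[-1,2]^m$. For arbitrarily small $t$, there are data satisfying (A1) and (A2) for which every $k$-system with tolerance $t$ has*
$$1+L\gtrsim t^{-\beta},\qquad \beta=\Big\lfloor\frac nm\Big\rfloor\frac{m-k+1}{k-1}-1 .$$

*Proof.* Let $b=\lfloor n/m\rfloor$, and let $M\ge3$ be odd. Divide $[\frac14,\frac34]$ into $M$ equal intervals, numbered from zero. Let $\zeta$ run linearly from $0$ to $1$ on the even intervals and from $1$ to $0$ on the odd ones. Extend $\zeta$ continuously to $\mathbb R$ with slope $1/2$. For a parameter $x_0\in[-1,2]$ and variables $x_1,\dots,x_b$, put
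$$T_i=\big[\zeta(x_i)-[x_{i-1}]_{-1}^2\big]_{-1}^1,\qquad 1\le i\le b.$$

Consider the set where all $|T_i|<1/4$. Let $e_i$ be the number of the interval containing $[x_i]_{1/4}^{3/4}$. Define $y_0=[2x_0-\frac12]_0^1$ and
$$y_i=\begin{cases}(e_i+y_{i-1})/M,&e_i\text{ even},\\ (e_i+1-y_{i-1})/M,&e_i\text{ odd}.\end{cases}$$
If $\zeta(x_i)\le0$, then $x_{i-1}<\frac14$. If $\zeta(x_i)\ge1$, then $x_{i-1}>\frac34$. By induction, $y_i=0$ when $x_i\le\frac14$, and $y_i=1$ when $x_i\ge\frac34$. The same implications show that the two formulas agree at a common endpoint of two intervals. Thus $y_b$ is continuous, takes values in $[0,1]$, and satisfies
$$M^by_b\in\mathbb Z\pm y_0.\tag{3.3}$$
Moreover, $x_{i-1}\le-1$ implies $x_i\le-1$, and $x_{i-1}\ge2$ implies $x_i\ge2$. So $y_b=0$ if $x_0=-1$, and $y_b=1$ if $x_0=2$.

Use one such block of variables for each coordinate of $\mu$, and the component $[x_i]_{-1}^1$ for each remaining variable. The resulting field $T$ satisfies the hypotheses of Lemma 3.1. Take the data given by that lemma, with $t$ comparable to $1/M$. The functions $y_b$ of the blocks form a mapping $y(\mu,x)\in[0,1]^m$ on $\{|T|<1/4\}$.

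Given a $k$-system, let $\varphi_1,\dots,\varphi_k$ be the partition of unity proportional to $(\frac14-|T(\mu,s_i(\mu)/a)|)_+$. Its Lipschitz constant is $\lesssim M(1+L)$. Put
$$\Phi(\mu)=\sum_i\varphi_i(\mu)\,y(\mu,s_i(\mu)/a).$$
By (3.3) and continuity, the coordinates of $y(\mu,s_i(\mu)/a)$ are locally $2M^{-b}$-Lipschitz where $\varphi_i>0$. Hence $\Phi$ is Lipschitz. Since $\sum d\varphi_i=0$, its derivative is almost everywhere the sum of a matrix of rank at most $k-1$ and norm $\lesssim M(1+L)$, and a matrix of norm $\lesssim M^{-b}$.

Each facet of $\Lambda$ is mapped into the corresponding facet of $[0,1]^m$, so $\Phi$ is onto by the Poincaré–Miranda theorem. Therefore
$$1\le\int_\Lambda|\det D\Phi|\lesssim\big(M(1+L)\big)^{k-1}M^{-b(m-k+1)},$$
and the proof is complete. □

## 4. Upper estimates

We begin with a standard way of regrouping a partition of unity.

**Lemma 4.1.** *Let $\{\varphi_a\}$ be a finite $L$-Lipschitz partition of unity on $\Lambda$, with at most $k$ nonzero members at each point. Let $x_a:\Lambda\to E$ be $(L\operatorname{diam}E)$-Lipschitz, with $x_a(\mu)\in S(\mu,t)$ whenever $\varphi_a(\mu)\ge k^{-2}$. Then there is a $k$-system with tolerance $t$ and constant $(2k^2+1)L\operatorname{diam}E$.*

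*Proof.* For each nonempty set $I$ of indices, choose $a(I)\in I$ and put
$$g_I=\Big(\min_{a\in I}\varphi_a-\max_{a\notin I}\varphi_a\Big)_+,$$
where an empty maximum is zero. Fix $x_*\in E$ and define
$$s_j=x_*+\sum_{|I|=j}[k^2g_I]_0^1\,(x_{a(I)}-x_*),\qquad 1\le j\le k.$$
At each point, at most one term of this sum is nonzero. So $s_j$ takes values in $E$ and has the stated Lipschitz constant. Since $\sum_I|I|g_I=1$, at every $\mu$ some $I$ with $|I|\le k$ has $g_I\ge k^{-2}$. For this $I$ we have $s_{|I|}(\mu)=x_{a(I)}(\mu)\in S(\mu,t)$. □

**Theorem 4.2.** *Let $E$ be a compact convex subset of any normed space, and let (A1) and (A2) hold. For every $t\in(0,1)$ there is an $(m+1)$-system with tolerance $t$ and constant $A_m\operatorname{diam}E/t$, where $A_m$ depends only on $m$.*

*Proof.* Take $R=\lceil2(m+1)/t\rceil$, and choose $x_v\in S(v,t/2)$ for each vertex $v$ of $K_R$. By Lemma 2.3, Lemma 4.1 applies to the barycentric coordinates of $K_R$ and the constant mappings $x_v$. □

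We now reduce the number of branches. Assume (A1), (A2) and $\dim E=n$. Fix $\varepsilon>0$, and let $h>0$ be small.

Take an edgewise subdivision of $K$ with simplices of diameter at most $h$, and subdivide it barycentrically. Let $J$ be any subcomplex of the result. **Until the proof of Theorem 4.6, Lipschitz constants refer to the barycentric metric of $J$.** The vertices of $J$ have colours $0,\dots,m$, distinct within each simplex. Ordering barycentric coordinates by colour assigns to each $\mu\in|J|$ a point $(\mu_0,\dots,\mu_m)$ of the standard simplex $\Delta^m$, which we also denote by $\mu$.

Scale the Euclidean structure so that $E\subset\operatorname{int}D$ and $D\subset\operatorname{int}B$ for some cube $D$. Triangulate $D$ by a regular grid into $\lesssim h^{-n}$ simplices $e$ of dimension $n$ and diameter $\lesssim h$, so that $P_E(e)$ has diameter at most $h$ in $X$. Each $e$ meets a bounded number of the others.

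**Lemma 4.3.** *There are $\delta>0$ and a finite set $\mathcal A$ of affine maps $\mathbb R^{m+1}\times\mathbb R^n\to\mathbb R^{n+1}$, both depending only on $m$ and $n$, and a Lipschitz field $T:|J|\times B\to\mathbb R^n$, such that:*

(i) *$T(\mu,u)=u$ for $u\in\partial B$, and $|T(\mu,u)|\ge\delta$ for $u\notin\operatorname{int}D$;*

(ii) *if $\sigma\in J$ and $|T|<\delta$ somewhere on $\sigma\times e$, then $P_E(e)\subset S(\mu,4h)$ for all $\mu\in\sigma$;*

(iii) *each $\sigma\times e$ is the union of a bounded number of simplices, on each of which $T$ is affine and the barycentric coordinates of $u$ in $e$ equal $A(\mu,T(\mu,u))$ for some $A\in\mathcal A$.*

*Proof.* Give $|J|\times D$ the staircase triangulation, whose vertices are pairs $(v,a)$ of vertices. If $P_E(a)\notin S(v,2h)$, choose $y(v,a)\in E$ witnessing this. Otherwise choose $y(v,a)\in E$ arbitrarily. Let $T_0$ be affine on simplices, with $T_0(v,a)=a-y(v,a)$.

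Suppose that $T_0(\mu,u)=0$ with $(\mu,u)\in\sigma\times e$. Then $u$ is a convex combination of points $y(v,a)$, and in particular $u\in E$. By (A2), one of the corresponding sets $F(u,y(v,a),\mu)$ misses $-\operatorname{int}C$. By Lemma 2.3, this $y(v,a)$ is not a witness, so $P_E(a)\in S(v,2h)$. Hence $P_E(e)\subset S(\mu',4h)$ for all $\mu'\in\sigma$.

For a simplex $I$ with $0\notin T_0(I)$, let $p_I$ be the unit vector in the direction of the point of least norm of $T_0(I)$. Put $p_I=0$ for all other simplices. Let $T_1$ be affine on the barycentric subdivision, with value $p_I$ at the barycenter of $I$.

If $0\notin T_0(I)$, then $p_I$ has positive inner product with every point of $T_0(I)$, and hence with $p_{I'}$ for every face $I'$. So on $I$, each value of $T_1$ is a convex combination of at most $m+n+1$ unit vectors with positive mutual inner products. Thus
$$|T_1|\ge2\delta:=(m+n+1)^{-1/2}\quad\text{on }I.$$
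The linear homotopy from $T_0$ to $T_1$ has positive inner product with $p_I$, so it has no zero on $I$.

Choose finite $\delta$-nets $N_0,\dots,N_{m+n}$ of $B$. Define $T$ by replacing each $p_I$ with a point of $N_{\dim I}$ within distance $\delta$. Then (ii) holds. In barycentric coordinates, only finitely many affine pieces can now occur. For a full-dimensional piece of $\sigma\times e$, the determinant of $\partial T/\partial u$ is a nonzero polynomial in the vertex values, which come from different nets. A generic choice of the nets makes all these determinants nonzero. This gives (iii).

On $|J|\times\partial D$ we have $T_0(\mu,u)\in u-E$. Therefore $T_0$, and also $T$, is homotopic there to $u$ through nonvanishing fields. Using this homotopy on $B\setminus D$, and adjusting the length of the field, we obtain (i). □

Fix an integer $d$ with $2\le d\le m$, and put
$$R=\lceil h^{-n/d-\varepsilon}\rceil,\qquad\rho=1/R.$$
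We take $h$ so small that $\rho<\delta$.

Let $w_0,\dots,w_m:D\to[1,2]$ be affine on every $e$. Arrange the numbers $\mu_iw_i(u)$ as $q_0\ge\dots\ge q_m$, and put
$$\gamma(\mu,u)=q_0-q_d.$$
For $A\in\mathcal A$, let $u_{e,A}(\mu)\in e$ have as barycentric coordinates the Euclidean projection of $A(\mu,0)$ onto $\Delta^n$. Put $\gamma_{e,A}(\mu)=\gamma(\mu,u_{e,A}(\mu))$. These functions have Lipschitz constants $\lesssim1$.

**Lemma 4.4.** *For all sufficiently small $h$, the weights $w_i$ can be chosen so that*
$$\sum_{e,A}\Big(\frac\rho{\rho+\gamma_{e,A}(\mu)}\Big)^d\lesssim1,\qquad\forall\mu\in\Delta^m.\tag{4.1}$$

*Proof.* Choose all vertex values independently and uniformly in $[1,2]$. For fixed $u$, the variables $w_i(u)$ are independent and have densities at most $n+1$. Always $q_0\ge1/(m+1)$. So if $\gamma\le r\le1/(2m+2)$, there are $d+1$ indices with $\mu_i\ge1/(4m+4)$ whose values $\mu_iw_i(u)$ differ by at most $r$. Consequently,
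$$\mathbb P(\gamma(\mu,u)\le r)\lesssim r^d.$$
For fixed $\mu$, the sum in (4.1) therefore has expectation $\lesssim h^{-n}\rho^d\log(1/\rho)$. This is at most $h^\varepsilon$ for small $h$.

Split the pairs $(e,A)$ into a bounded number of classes, within each of which the simplices are disjoint. The sum $U$ over one class is a sum of independent variables in $[0,1]$. With $\lambda=h^{-\varepsilon}$, convexity gives $\mathbb E\lambda^U\le\exp(\lambda\mathbb EU)\le3$. Hence $\mathbb P(U\ge N)\le3h^{\varepsilon N}$.

A $\rho$-net of $\Delta^m$ has size polynomial in $1/h$. For a large fixed $N$, a union bound therefore gives (4.1) on such a net. Moving $\mu$ by $\rho$ changes each term by a bounded factor, so (4.1) holds everywhere. □

The next lemma replaces all simplices of dimension greater than $d$ by one additional branch.

**Lemma 4.5.** *Let $2\le d\le m$, $\dim J\le2d-1$, and let $h$ be sufficiently small. There are a partition of unity on $|J|$, consisting of a function $\beta$ and functions $\psi_v$ indexed by the vertices of $J$, and a mapping $x:|J|\to E$, such that:*

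(i) *$\beta$, $\psi_v$ and $x$ have Lipschitz constants $\lesssim h^{-n/d-\varepsilon}$;*

(ii) *at most $d+1$ members of the partition are nonzero at each point;*

(iii) *$\psi_v(\mu)>0$ only if $v$ is a vertex of the smallest simplex containing $\mu$;*

(iv) *for some $t'\lesssim h$, we have $x(\mu)\in S(\mu,t')$ whenever $\beta(\mu)\ge(m+1)^{-2}$.*

*Proof.* **Step 1. Complexes of bounded size.** For a simplex $s$ of $J_R$, let $\sigma(s)$ be the smallest simplex of $J$ containing it, and let $\mu_s$ be the barycenter of $s$. Suppose that $(\mu,u)\in s\times e$ and $|T(\mu,u)|\le\rho$. For the map $A$ of Lemma 4.3(iii), we have $|\gamma(\mu,u)-\gamma_{e,A}(\mu_s)|\lesssim\rho$. Thus
$$\rho+\gamma_{e,A}(\mu_s)\lesssim\rho+\gamma(\mu,u).\tag{4.2}$$

Call $e$ *marked for $s$* if some point of $s\times e$ satisfies both $|T|\le\rho$ and $\gamma\le\rho$. By (4.1) and (4.2), the number of marked simplices is $\lesssim1$. Let $\Pi(s)$ be the finite set of connected components of their union. Each component has diameter $\lesssim h$.

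Let $\widehat W(s)$ be the join of $\sigma(s)$ with the discrete set $\Pi(s)$, and let $W(s)$ be its $d$-skeleton. Since $\widehat W(s)$ is contractible, $W(s)$ satisfies the hypotheses of Lemma 2.6. Both complexes have a bounded number of vertices. An inclusion $s'\subset s$ induces simplicial maps $\widehat W(s')\to\widehat W(s)$ and $W(s')\to W(s)$, which we omit from the notation.

A *section* is a family of maps $f_s:s\to W(s)$ compatible on faces. A *stable section* is such a family with values in $\mathcal QW(s)$, regarded as maps $B\times s\to\Sigma W(s)$. All sections and homotopies are taken to be Lipschitz, by approximation simplex by simplex. No bound on their constants is implied unless stated. A homotopy of a section on a skeleton extends to all of $J_R$, by the homotopy extension property of $(s,\partial s)$.

**Step 2. Existence of a section.** Let $\mu\in s$ and $|T(\mu,u)|\le\rho$. Give the vertex of colour $i$ of $\sigma(s)$ the weight $(\mu_iw_i(u)-q_d)_+$. If $\gamma(\mu,u)<\rho$, give the component containing $u$ the weight $\rho-\gamma(\mu,u)$. At most $d$ vertices of $\sigma(s)$ have positive weight, and the total weight is at least $\max\{\rho,\gamma\}$. Normalizing gives a point $\xi_s(\mu,u)\in W(s)$. As a function of $\mu$ and the barycentric coordinates of $u$,
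$$\xi_s\text{ has local Lipschitz constant}\lesssim(\rho+\gamma)^{-1}.\tag{4.3}$$
Define
$$\theta_s(u,\mu)=\begin{cases}[T/\rho,\ \xi_s(\mu,u)],&|T(\mu,u)|\le\rho,\\ T/|T|\in\partial B,&|T(\mu,u)|\ge\rho.\end{cases}$$
By Lemma 4.3(i), this is a stable section. The maps $\eta$ are $(2d-1)$-connected and $\dim J\le2d-1$. Induction over the skeleta therefore gives a section $f$ such that $\eta f$ is homotopic to $\theta$.

**Step 3. A bounded cochain.** Let $\theta'$ be any stable section. Move its $W(s)$-coordinate linearly, inside $\widehat W(s)$, to the point $\mu\in\sigma(s)$. Applying $\langle\cdot\rangle$ to this homotopy gives a chain $H_{\theta'}(s)$ of dimension $\dim s+1$ in $\widehat W(s)$. For oriented $d$-simplices $s$, put
$$z_{\theta'}(s)=\partial H_{\theta'}(s)\in H_d(W(s);\mathbb R).$$
Here $H_d(W(s);\mathbb R)$ is the space of $d$-cycles, and we use the $\ell_1$ norm on chains.

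We claim that if $\theta'$ and $\theta''$ are homotopic, then
$$z_{\theta''}(s)-z_{\theta'}(s)=b(\partial s)\tag{4.4}$$
for some cycles $b(s')\in H_d(W(s');\mathbb R)$ indexed by the $(d-1)$-simplices.

To see this, apply the same linear motion to the homotopy. This gives chains $G(s)$ of dimension $\dim s+2$. Let $\dim s=d$. The initial face of the motion contributes nothing to $\partial G(s)$, because $W(s)$ has no $(d+1)$-simplices. The final face also contributes nothing, because $(d+1)$-forms vanish on $s$. With suitable orientations,
$$\partial G(s)=H_{\theta''}(s)-H_{\theta'}(s)\pm G(\partial s).$$
Applying $\partial$ proves (4.4), with $b=\mp\partial G$.

We next claim that
$$\|z_\theta(s)\|\lesssim1.\tag{4.5}$$
The integrals defining $H_\theta(s)$ are supported where $|T|\le\rho$. On each affine piece of Lemma 4.3(iii), use $(y,\mu)$ as coordinates, where $y=T/\rho$. The form $\Theta$ contains all the differentials of $y$ and has integral one. So it suffices to bound, for each fixed $y$, the integral over $\mu\in s$ and the time of the motion.

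For fixed $y$, the barycentric coordinates of $u$ are $A(\mu,\rho y)$, whose derivatives in $\mu$ are bounded. By (4.2) and (4.3), the derivatives of the motion in $\mu$ are $\lesssim(\rho+\gamma_{e,A}(\mu_s))^{-1}$. Its time derivative is bounded, and $s$ has $d$-volume $\lesssim\rho^d$. Hence the piece contributes
$$\lesssim\Big(\frac\rho{\rho+\gamma_{e,A}(\mu_s)}\Big)^d.$$
Summing over the pieces and using (4.1) proves (4.5).

**Step 4. A section with a controlled constant.** Let $f^0:J_R\to J$ be a simplicial map sending each vertex to a vertex of the smallest simplex of $J$ containing it. On the $d$-skeleton, $f^0$ is a section, and $\|z_{\eta f^0}(s)\|\lesssim1$. Since every $W(s)$ is $(d-1)$-connected, we can deform $f$ to agree with $f^0$ on the $(d-1)$-skeleton.

For a $d$-simplex $s$, the maps $f_s$ and $f^0_s$ then form a difference class
$$\kappa(s)\in\pi_d(W(s))=H_d(W(s);\mathbb Z).$$
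By Stokes' theorem, $\kappa(s)=\pm(z_{\eta f}(s)-z_{\eta f^0}(s))$. By (4.4) and (4.5), there are real cycles $b(s')$ with $\|\kappa(s)-b(\partial s)\|\lesssim1$. The complexes $W(s')$ have bounded size, so each $b(s')$ is within a bounded distance of an integral cycle $b'(s')$.

On each $(d-1)$-simplex $s'$, take a homotopy from $f_{s'}$ to itself, fixed on the boundary, that represents $\pm b'(s')$. Extend these homotopies to $J_R$. With the appropriate sign, this replaces $\kappa(s)$ by $\kappa(s)-b'(\partial s)$. We may thus assume that $\|\kappa(s)\|\lesssim1$.

Identify each $s$ with a standard simplex, and number the vertices of each $W(s)$. The complexes $W(s)$ and the maps between them then belong to a finite list depending only on $E,m,\varepsilon$. We show by induction on $j$ that the maps $f_s$ with $\dim s=j$ can be taken from a finite list of Lipschitz maps with the same dependence.

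For $j<d$ these maps are simplicial. For $j\ge d$, the induction hypothesis leaves finitely many possible boundary maps. For each of them we argue as follows.

- If $j=d$, the bound on $\kappa$ leaves finitely many homotopy classes of extensions relative to the boundary.
- If $d<j\le2d-2$, there are finitely many such classes by Lemma 2.6.

In both cases, fix a Lipschitz representative of each class, deform $f_s$ to it, and extend the deformation to the higher simplices. If $j=2d-1$, there are no higher simplices. We then replace $f_s$ by one fixed Lipschitz extension of its boundary map, which is known to be extendable.

The resulting section has Lipschitz constant $\lesssim1$ in the metric of $J_R$, and so $\lesssim R$ in the metric of $J$.

**Step 5. Conclusion.** Let $\psi_v(\mu)$ be the coordinate of $f_s(\mu)$ at $v$, and let $\beta(\mu)$ be the sum of its coordinates in $\Pi(s)$. These are independent of the simplex $s\ni\mu$ and satisfy (i)–(iii).

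Subdivide $J_R$ by a bounded factor, so that $\beta$ varies by less than $(m+1)^{-2}$ on each new simplex. At a new vertex $v$ with $\beta(v)>0$, take the smallest $s\ni v$, and choose $u(v)$ in the unique component on which $f_s(v)$ has positive weight. At the other vertices put $u(v)=0$. Extend $u$ affinely and put $x=P_E\circ u$. Its Lipschitz constant is $\lesssim R$.

If $\beta(\mu)\ge(m+1)^{-2}$, then $\beta>0$ on a whole new simplex containing $\mu$. This simplex lies in some $s\in J_R$. By connectedness, $f_s$ uses a single element of $\Pi(s)$ on it, and all its points $u(v)$ lie in that component. So $u(\mu)$ is within distance $\lesssim h$ of a simplex marked for $s$. Lemma 4.3(ii) and Lemma 2.3 give (iv). □

**Theorem 4.6.** *Let $\dim E=n$. Let $j\ge1$ and $k\ge j+2$ be integers with $m\le2^j(k-j-1)+1$. Then*
$$\alpha(E,m,k)\le1+n\sum_{i=0}^{j-1}\frac1{2^i(k-j-1)+1}.$$

*Proof.* Put $d_i=2^i(k-j-1)+1$, so that $d_0=k-j\ge2$ and $d_{i+1}=2d_i-1$. Since $\alpha$ is nondecreasing in $m$, we may assume that $m=d_j$. Let $J$ be the whole subdivision described before Lemma 4.3, formed with an edgewise factor $\lesssim1/h$.

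We prove, for $1\le i\le j$, that $J^{(d_i)}$ carries a $(d_0+i)$-system with tolerance $\lesssim h$ and with constant, in the metric of $J$,
$$\lesssim h^{-n(1/d_0+\dots+1/d_{i-1})-i\varepsilon}.$$

For $i=1$, apply Lemma 4.5 to $J^{(d_1)}$ with $d=d_0$. Then apply Lemma 4.1, attaching $x$ to $\beta$ and a constant $x_v\in S(v,h)$ to each $\psi_v$.

Suppose that $s_1,\dots,s_{d_0+i}$ is the system on $J^{(d_i)}$. Apply Lemma 4.5 to $J^{(d_{i+1})}$ with $d=d_i$. Where $\beta<1$, put
$$\Psi(\mu)=\frac1{1-\beta(\mu)}\sum_v\psi_v(\mu)\,v.$$
This point lies in $|J^{(d_i)}|$ and in the smallest simplex containing $\mu$. Recall that $0\in E$. As new branches take $x$ and
$$[3-4\beta]_0^1\,(s_l\circ\Psi),\qquad1\le l\le d_0+i,$$
extended by zero where $\beta=1$.

If $\beta(\mu)\ge1/2$, then $x(\mu)$ is a solution with tolerance $\lesssim h$. Otherwise one of the points $s_l(\Psi(\mu))$ is such a solution, by Lemma 2.3. The Lipschitz bound is multiplied by a factor $\lesssim h^{-n/d_i-\varepsilon}$. This completes the induction.

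For $i=j$ we have $k$ branches on $\Lambda$. Returning to the metric of $K$ costs a factor $\lesssim1/h$. Take $h$ to be a sufficiently small fixed multiple of $t$. Since $\varepsilon>0$ is arbitrary, the theorem follows. □

**Corollary 4.7.** *Let $\dim E=n$ and $2\le k\le m$.*

(i) *If $k\ge(m+3)/2$, then*
$$\frac n{k-1}-3\le\alpha(E,m,k)\le\frac n{k-1}+1.$$

(ii) *If $k\ge2\lceil\log_2m\rceil+1$, then*
$$\frac n{k-1}-3\le\alpha(E,m,k)\le\frac{4n}{k-1}+1.$$

*Proof.* The lower bounds are Theorem 3.4. For (i), take $j=1$ in Theorem 4.6. For (ii), take $j=\lceil\log_2m\rceil$. The sum in that theorem is then less than $2/(k-j-1)\le4/(k-1)$. □

*Remark 4.8.* Theorem 3.8 of [20] gives lower semicontinuity of the whole mapping $S$ under cone-concavity and a solvability condition on every linear scalarization. Theorems 4.2 and 4.6 need neither hypothesis. Under compactness, (A1) and (A2), they give lower semicontinuous submappings with a quantitative bound, as in Remark 2.4.

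*Remark 4.9.* We have not determined the additive constant in Corollary 4.7(i), or whether the factor $4$ in (ii) can be removed. On a fixed cube, Theorems 3.8 and 4.6 show that the exponent has order $n/(k-1)$ for large $n$ when $2\lceil\log_2m\rceil+1\le k\le m/2+1$. For $k$ close to $m$, the exact coefficient of $n$ on the cube remains open.

We finish with an example illustrating the results.

**Example 4.10.** Let $E$ be the Euclidean unit ball of $\mathbb R^n$, $Y=\mathbb R^2$, $C=\mathbb R^2_+$, $c_0=(1,1)$ and $m=3$. Let
$$F(x,y,\mu)=\big\{\big(T_1(\mu,x)\cdot(y-x),\ T_2(\mu,x)\cdot(y-x)\big)\big\}+[0,1]^2,$$
where $T_1$ and $T_2$ are arbitrary fields whose norms and Lipschitz constants are at most $1/3$. Then (A1) and (A2) hold. Four branches suffice with constant $O(1/t)$, uniformly in $n$. Three branches suffice with constant $O(t^{-n/2-1-\varepsilon})$ for each fixed $n$ and $\varepsilon>0$. Taking $T_1=T_2$ to be a rescaling of the field of Theorem 3.4 shows that, over all three-dimensional parameter polyhedra, no exponent smaller than $n/2-3$ is possible with three branches.
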